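# How short can the analysis of random restarts be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dick, Wong and Dann (2014) proposed a rule for deciding when to stop restarting a local search. Their main theorem says that, with high probability, the local minima still unseen at the stopping time have small total probability. Its proof rests on a concentration inequality for the Good-Turing estimator. We give a short proof from first principles: hold out each restart with a small probability, and bound in two ways the chance that no minimum is lost. The rule and the assumptions are unchanged, and the factor $\delta$ in the failure probability improves to $\delta^5/81$. We also prove their guarantee for Lipschitz objectives directly, and show that the dependence of the main theorem on the number of minima cannot be removed.

## 1 Introduction

Non-convex objectives such as that of K-means are commonly minimized by running a local search from many random starting points. If most runs end in a minimum that no other run has reached, more minima probably remain. If nearly every result is a repeat, another run is unlikely to reveal anything new. The high-confidence stopping (HCS) rule of Dick et al. (2014) turns this observation into a test with a finite-sample guarantee. *How much probability theory does that guarantee need?*

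The original proof takes a union bound over the possible stopping times and cites an inequality of McAllester and Schapire (2000) for each of them. Nearly all of the difficulty lies in the cited inequality. This paper keeps the union bound and replaces the citation by an elementary hold-out argument.

The complete proof of the main theorem consists of Lemma 1, Proposition 2 and the three sentences under Theorem 1. It uses no outside result. Theorems 1 and 2 are numbered as in Dick et al. (2014).

### 1.1 Problem Formalization

A local search for an objective $f:\mathcal S\to\mathbb R$ is run from independent, identically distributed starting points. Its outcomes $X_1,X_2,\dots$ are then independent draws from a distribution $p$ on a countable set $\mathcal I$ of local minima. Write $n_i$ for the number of times minimum $i$ occurs among the first $n$ draws. The *missing mass* and the number of *singletons* are

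$$M_n=\sum_{i:\,n_i=0}p(i),\qquad F_n=|\{i:n_i=1\}|.$$

The ratio $F_n/n$ is the Good-Turing estimate of $M_n$ (Good, 1953). Given a threshold $c\in(0,1)$, the aim is to stop at a time $\tau$ with $M_\tau<c$.

## 2 Overview of Existing Arguments

Two lines of work are relevant. The first supplies the existing proofs, and the second supplies the idea used here.

### 2.1 Concentration Arguments

**McAllester and Schapire's bound.** Theorem 9 of McAllester and Schapire (2000) states that, for fixed $n$ and with probability at least $1-\delta$,

$$M_n\le \frac{F_n}{n}+(2\sqrt2+\sqrt3)\sqrt{\frac{\ln(3/\delta)}{n}}.\tag{1}$$

The obstacle in proving it is that changing one draw can change $M_n$ by far more than $1/n$.

**Later simplifications.** The simplest earlier route we know to a bound of this kind has three parts. It compares the means of $F_n/n$ and $M_n$, applies McDiarmid's inequality to $F_n$, and applies the tail bound of McAllester and Ortiz (2003) to $M_n$. This route appears in Bubeck et al. (2013) and recently in Feldman et al. (2026).

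Berend and Kontorovich (2013) shortened the third part, deriving it from negative association and the Kearns-Saul inequality. Ben-Hamou et al. (2017) and Skorski (2020) obtained distribution-dependent versions, which also use negative association when the sample size is fixed.

### 2.2 Hold-out Arguments

**Double sampling.** Splitting a sample at random and conditioning in two different orders goes back to Vapnik and Chervonenkis (1971) and the $\varepsilon$-net theorem of Haussler and Welzl (1987). Bounding from below the probability that a configuration survives subsampling is the technique of Clarkson and Shor (1989).

**Stable compression.** Bousquet et al. (2020) and Hanneke and Kontorovich (2021) use the fact that points whose removal leaves a learner's output unchanged can serve as a test set. This is the closest idea to ours. Applied with one representative of each observed minimum, it bounds $M_n$ in terms of the number of *distinct* minima observed, whereas the HCS rule counts only singletons.

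The additional observation below is that any copy can be the representative. If draws are held out with probability $\lambda$, a singleton is lost with probability $\lambda$, but a repeated minimum is lost with probability at most $\lambda^2$. We have not found this argument in the missing-mass literature.

## 3 A hold-out analysis of the stopping rule

We first treat a fixed number of restarts, then recall the rule, and then prove its guarantees.

### 3.1 Bounding the missing mass

The rule errs only when the missing mass is at least $c$ while its estimate is well below $c$. We bound the probability of exactly this event.

**Lemma 1.** *For all $n\ge1$, $c\in(0,1)$ and $g>0$, the event*

$$B=\{M_n\ge c\ \text{ and }\ F_n<cn-g\sqrt n\}$$

*has probability at most $e^{-g^2/4}$.*

*Proof.* Put $\lambda=g/(2\sqrt n)$. We may assume $\lambda<1/2$, since otherwise $B$ is empty. Using independent coins, *hold out* each of the $n$ draws with probability $\lambda$, and *keep* the others. Let $A$ be the event that every observed minimum occurs among the kept draws.

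*First condition on the coins and the kept draws.* This fixes the number $R$ of held-out draws and the set $U$ of minima absent from the kept draws. The held-out draws are still independent with law $p$. On $A\cap B$ they all avoid $U$, and $p(U)=M_n\ge c$. Since $R$ is binomial,

$$\mathbb P(A\cap B)\le\mathbb E\,(1-c)^R=(1-\lambda c)^n\le e^{-\lambda cn}.\tag{2}$$

*Now condition on all the draws instead.* An observed minimum $i$ is lost when all its $n_i$ copies are held out, and different minima use different coins. Hence

$$\mathbb P(A\mid X_1,\dots,X_n)=\prod_{i:\,n_i\ge1}(1-\lambda^{n_i})\ \ge\ e^{-\lambda F_n-\lambda^2n}.\tag{3}$$

For the inequality, the series of the logarithm gives $1-u\ge e^{-u-u^2}$ on $[0,1/2]$. So a factor with $n_i=1$ is at least $e^{-\lambda-\lambda^2}$, and a factor with $n_i\ge2$ is at least $1-\lambda^2\ge e^{-n_i\lambda^2}$.

On $B$, the exponent in (3) exceeds $-\lambda cn+\lambda g\sqrt n-\lambda^2n=-\lambda cn+g^2/4$. Therefore

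$$e^{-\lambda cn+g^2/4}\,\mathbb P(B)\le\mathbb P(A\cap B)\le e^{-\lambda cn}.\qquad\square$$

### 3.2 Description of the HCS rule

From here on, $g=(2\sqrt2+\sqrt3)\sqrt{\ln(3/\delta)}$.

> **Algorithm 1: The HCS rule (Dick et al., 2014)**
>
> **Parameters:** $c,\delta\in(0,1)$.
>
> **Rule:** Stop at $\tau=\inf\{n\ge1: F_n/n+g/\sqrt n<c\}$.

The stopping condition can be written $F_n<cn-g\sqrt n$. Because $(2\sqrt2+\sqrt3)^2=11+4\sqrt6>20$, Lemma 1 gives, for every $n$,

$$\mathbb P(\tau=n,\ M_n\ge c)\le e^{-g^2/4}\le(\delta/3)^5.\tag{4}$$

### 3.3 Theoretical analysis

Dick et al. left open whether $\mathbb P(M_\tau<c)\ge1-\delta$ holds for every $p$ (their Hypothesis 1). It does not. This fact is not used later, but it explains why the main theorem must involve the number of minima.

**Proposition 1.** *For all $c,\delta,\eta\in(0,1)$ there is a finitely supported $p$ with $\mathbb P(M_\tau<c)<\eta$.*

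*Proof.* Spread a mass slightly above $c$ over very many minima. The number of singletons is then bounded by a random walk, which is likely to cross the stopping boundary while the missing mass is still at least $c$. Appendix A.1 gives the details. $\square$

**Finitely many local minima:** Suppose there are at most $N$ minima, and set

$$\tau_{\min}=\frac{g^2}{c^2},\qquad \tau_{\max}=\frac{(g+\sqrt{cN})^2}{c^2},\qquad D=\tau_{\max}-\tau_{\min}=\frac{cN+2g\sqrt{cN}}{c^2}\ge1 .$$

The remaining two steps, confining $\tau$ to a window and summing over it, follow Dick et al.

**Proposition 2.** *With at most $N$ local minima, $\tau_{\min}<\tau\le\lceil\tau_{\max}\rceil$.*

*Proof.* The rule stops once $F_n<\sqrt n\,(c\sqrt n-g)$, and $0\le F_n\le N$. The right side is at most $0$ for $n\le\tau_{\min}$. It exceeds $\sqrt{N/c}\cdot\sqrt{cN}=N$ for $n\ge\tau_{\max}$. $\square$

**Theorem 1.** *If there are at most $N$ local minima, then for all $c,\delta\in(0,1)$ the HCS rule satisfies*

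$$\mathbb P(M_\tau<c)\ \ge\ 1-(\tau_{\max}-\tau_{\min})\frac{\delta^5}{81}\ \ge\ 1-(\tau_{\max}-\tau_{\min})\,\delta .$$

*Proof.* By Proposition 2, $\tau$ takes at most $D+2\le3D$ values. Summing (4) over them gives $\mathbb P(M_\tau\ge c)\le3D(\delta/3)^5$. This equals $D\delta^5/81\le D\delta$. $\square$

The last bound in Theorem 1 is the main theorem of Dick et al. They deduce from it a guarantee on the best objective value found. That guarantee also follows directly from their geometric observation about boxes and the classical estimate for pure random search (Brooks, 1958), with no reference to the missing mass.

**Theorem 2.** *In the setting of Theorem 1, let $f$ be $L$-Lipschitz on a closed box $\mathcal S\subset\mathbb R^d$, with minimum value $f^*$. Let the starting points be uniform on $\mathcal S$, and suppose the local search never returns a point worse than its start. Let*

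$$r\ge\frac{2}{\sqrt\pi}\Big(c\,\mathrm{Vol}(\mathcal S)\,\Gamma\big(\tfrac d2+1\big)\Big)^{1/d},$$

*and suppose every side of $\mathcal S$ has length at least $2r$. Then the best point $\tilde x$ found by time $\tau$ satisfies $f(\tilde x)\le f^*+Lr$ with probability at least $1-\delta\ge1-(\tau_{\max}-\tau_{\min})\delta$.*

*Proof.* Let $x^*$ be a global minimizer. In each coordinate the box extends at least $r$ to one side of $x^*$, so it contains an orthant $Q$ of the ball of radius $r$ about $x^*$. This orthant has volume $2^{-d}\pi^{d/2}r^d/\Gamma(\frac d2+1)\ge c\,\mathrm{Vol}(\mathcal S)$. A search started in $Q$ returns a value at most $f^*+Lr$. The first $\lceil\tau_{\min}\rceil$ searches are always run, and they all start outside $Q$ with probability at most $(1-c)^{\tau_{\min}}\le e^{-g^2/c}\le\delta$. $\square$

The original proof uses the same descent property. It also identifies probability with volume, which amounts to taking $\mathrm{Vol}(\mathcal S)=1$. In that case the smallest radius allowed above is the original one. Appendix A.2 shows that the volume factor cannot be dropped for general boxes.

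## 4 Comparison

### 4.1 Ingredients

Table 1 lists what a complete proof of Theorem 1 has to establish on each route.

| Step | Route of Section 2.1 | This paper |
|---|---|---|
| Relating $F_n$ to $M_n$ | Comparison of their means | The two conditionings (2) and (3) |
| Fluctuations of $F_n$ | McDiarmid's inequality | Not needed |
| Dependence among the counts $n_i$ | Negative association | Not needed |
| Fluctuations of $M_n$ | Chernoff's method with the Kearns-Saul inequality or a substitute | Not needed |
| Passing to $\tau$ | Union bound | Union bound |

Table 1: Ingredients of the two proofs.

Much of the saving comes from fixing the threshold $c$ in advance, as the rule does. Lemma 1 is not a new proof of (1), which compares $M_n$ with a random bound. Theorem 1 does not require that comparison.

### 4.2 Strength of the Guarantee

Take $c=\delta=0.1$. The original failure bound $D\delta$ then exceeds $1$ for every $N$. For $N=100$ we have $D<6320$, and Theorem 1 bounds the failure probability by $0.0008$. In general, the conclusion of Hypothesis 1 holds whenever $D\le81/\delta^4$.

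## 5 Conclusion

The missing-mass guarantee for the HCS rule follows from conditioning on a random hold-out in two ways and summing over the possible stopping times. The argument is self-contained and gives a smaller failure probability than the original. Proposition 1 shows that some dependence on the number of minima is unavoidable. We have not determined its optimal form.

## A Appendix

Nothing in this appendix is needed for Theorems 1 and 2.

### A.1 Proof of Proposition 1

The mechanism is the familiar failure of fixed-sample tests under optional stopping (Robbins, 1952). Let $S_n$ count the successes in the first $n$ of a sequence of independent trials with success probability $q\in(0,1)$. The law of the iterated logarithm (Khintchine, 1924) states that, almost surely,

$$\liminf_{n\to\infty}\frac{S_n-qn}{\sqrt{2q(1-q)\,n\ln\ln n}}=-1 .$$

For $q=c$ we can therefore fix an integer $T$ such that the event

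$$E=\{S_n+1<cn-g\sqrt n\ \text{ for some } n\le T\}$$

has probability greater than $1-\eta$. This probability is a polynomial in $q$. It thus still exceeds $1-\eta$ at $q=c(K+T)/K$ for a sufficiently large integer $K$, chosen also so that $q<1$.

Let $p$ give mass $c/K$ to each of $K+T$ *light* minima and mass $1-q$ to one further minimum. Call a draw a success if it is light. Then $F_n\le S_n+1$, so $\tau\le T$ on $E$. At least $K$ light minima are unseen at any time $n\le T$, so $M_\tau\ge c$ on $E$. $\square$

### A.2 The volume factor in Theorem 2

Take a problem with two minima of different values, and fix $c$ and $\delta$ with $D\delta<1/2$. Let the better minimum have positive probability less than $1/(2\lceil\tau_{\max}\rceil)$. By Proposition 2, the rule finds it with probability less than $1/2$.

Now dilate the box, the objective's argument and the local search by a factor $s$. The law of the returned values is unchanged, while $L$ becomes $L/s$. If $r$ did not depend on the box, then for large $s$ the tolerance $Lr/s$ would be smaller than the gap between the two minima. The theorem would then assert that the better minimum is found with probability greater than $1/2$, a contradiction.
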